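# The Just-in-Time Liquidity Paradox and Mempool Design: What Can Safely Be Revealed About Orders in a Constant Product Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capponi, Jia, and Zhu (2023) show that a just-in-time (JIT) liquidity provider (LP) who reads pending swaps can drive passive LPs out of a pool. We ask what a mempool can reveal about order size without causing such a freeze. We keep their constant product pool and their risk-neutral trader, who submits a single order. Subject to a continuity condition that covers size brackets and added noise, the disclosure policies that never cause a freeze are exactly the *floor lotteries*. These draw a minimum size independently of the order, admit the JIT LP if the order reaches it, and reveal nothing else about size. When the size of the trader's valuation shock is known, a suitable floor has an equilibrium in which passive fee revenue exceeds $1+\sqrt{\pi/2}$ times its level without JIT liquidity, where $\pi$ is the JIT LP's arrival probability. This constant is the best possible in pure strategies. Provided passive LPs participate, the same equilibrium yields higher welfare than a public mempool with any two-tiered fee.

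## 1 Introduction

The depth of a decentralized exchange rests on passive LPs, who lose to informed traders and recover the loss through fees on uninformed orders. A JIT LP competes for those fees by depositing just before a pending swap and withdrawing just after it. Capponi, Jia, and Zhu (2023), henceforth CJZ, show that this can lower passive revenue enough to empty the pool.

Their JIT LP knows whether the order is informed and how large it is. Their remedies, a fee transfer and competition among JIT LPs, leave this information in place. Yet the information is itself a design choice, since a relay can reveal an order's size exactly, roughly, or not at all.

Which of these choices are safe for passive LPs? We answer this for a constant product pool and a risk-neutral trader with a single order. Under a continuity condition, a policy avoids JIT-induced freezes in every market if and only if it is a floor lottery (Theorem 3.2). Such a policy may certify that an order is *at least* some size, and it must exclude the JIT LP when it issues no certificate.

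This separates the JIT LP's two advantages. Detecting toxic flow is harmless by itself: under a floor lottery, passive LPs lose nothing, whatever JIT LPs know about the trader and whatever price ranges they choose. Information about size is harmful even in small amounts. If all orders are forwarded, any informative hint satisfying the continuity condition causes a freeze in some market. For small fees, this happens even with a JIT LP exactly as in CJZ (Theorem 3.3).

A floor can also make JIT liquidity valuable to passive LPs, because traders enlarge their orders to qualify for it. In the CJZ market, where shock sizes are known, a suitable floor has an equilibrium that multiplies passive revenue by more than $1+\sqrt{\pi/2}$, for every fee and shock size (Theorem 4.2). When the JIT LP is always present, this is a gain of over 70%. If passive LPs participate, this equilibrium also maximizes welfare among the pure-strategy equilibria of all disclosure policies and all two-tiered fees (Theorem 4.3).

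### 1.1 Literature Review

The closest work is CJZ. Their Proposition A.14 links crowding out, when $\pi=1$, to a JIT deposit that decreases in the order size, and that observation is our starting point. Llacer Trotti et al. (2025) optimize a JIT position against a given, fully observed swap. Sadeghi et al. (2026) measure the profitability gap between active and passive LPs. These papers take the JIT LP's information as given.

Mempool disclosure has been studied for other forms of extraction. Passerat-Palmbach and Wadhwa (2025) propose differentially private hints for backrunning. Rondelet and Kilbourn (2023) discuss users' incentives to give up privacy. Lin, Li, and Lai (2026) find exact leakage thresholds for sandwich attacks on a fee-free constant product pool. For their criterion, the danger lies in revealing a high lower bound on size, and the upper bound is irrelevant. For JIT liquidity, we find that lower bounds are the only safe disclosures.

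Several ideas come from older work. Seppi (1997) studies a specialist who competes with resting limit orders after seeing the market order. Bagwell (1995) and Maggi (1999) show how a leader's behavior depends on what the follower observes. Bizzotto, Hinnosaar, and Vigier (2022) characterize the outcomes of partial commitment, including mediated disclosure of the leader's action. The floor in Section 4 is a form of quantity forcing (Tirole 1988, ch. 4), and Lemma A.2 uses the envelope argument of Myerson (1981). To our knowledge, the characterization of safe policies and the sharp revenue guarantee are new.

### 1.2 Institutional Details

Heimbach et al. (2026) report that the share of Ethereum swaps visible in the public mempool fell from 60% in mid-2023 to below 20% in mid-2026. Private relays such as MEV-Share hold a transaction, publish selected *hints* about it, and bundle it with the responses.

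As an example, take a fee of 0.3%, a private value shock of 2%, and a JIT LP who is always present. The formulas of Section 4 give the following outcomes. The last two columns are relative to the first row.

| Policy | Order / passive depth | Passive fee revenue | Trader's surplus |
|---|---|---|---|
| No JIT LP | 0.0084 | 1 | 1 |
| Public mempool | 0.0185 | 0.913 | 2.385 |
| Size sealed | 0.0200 | 1 | 2.370 |
| Size sealed, with a floor | 0.0328 | 1.742 | 1 |

## 2 Model

We add a relay to the CJZ game and allow shock sizes to be random.

### 2.1 Automated Market Maker

The initial price of the risky coin is 1. Passive LPs hold a full-range constant product position with $D$ units of each coin. The fee rate is $f>0$. An order specifies an input of $Q$ coins. We write $q=Q/D$ and measure all payoffs per unit of $D$.

Suppose a JIT deposit leaves passive LPs a share $\kappa\in[0,1]$ of the pool, where $\kappa=0$ is the limit of an infinite deposit. The order then returns $q/(1+\kappa q)$, and the passive position absorbs the input $x=\kappa q$. If an arbitrageur reverses the trade, passive LPs earn fees on the round-trip volume
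$$V(x)=x+\frac{x}{1+x}=(1+x)-\frac1{1+x}.$$

### 2.2 Sequential Game

**Period 1: Passive Deposit.** Passive LPs deposit $D$ if their expected payoff is nonnegative, and nothing otherwise.

**Period 2: Order Submission.** A buyer or seller arrives and submits one order. An informed trader knows that the price will move by a factor $\zeta$. An uninformed trader has a private value that differs from the price by a factor $\zeta_U$. The trader knows his shock, which is drawn from a compact subset of $(1+f,\infty)$.

**Period 3: Disclosure and JIT Deposit.** The relay follows a public *policy* $K$, where $K(Q,\cdot)$ is a sub-probability measure on a message space $S$. It sends a message in $B\subseteq S$ with probability $K(Q,B)$. With the remaining probability it withholds the order, and no JIT deposit is possible.

The JIT LP is present with probability $\pi$, independently of everything else. On receiving a message, it irrevocably chooses $\kappa\in[\kappa_0,1]$. The bound $\kappa_0$ reflects its endowment, and $\kappa_0=0$ means unlimited capital. It sees the direction of the trade, and it may or may not be able to detect informed orders.

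**Period 4: Settlement.** The deposit, the swap, and the withdrawal are executed.

**Period 5: Price Adjustment.** After an informed order, the price moves. After an uninformed order, an arbitrageur restores the pool.

A *market* specifies $f$, $D$, $\pi$, $\kappa_0$, the distribution of traders, and whether the JIT LP detects informed orders.

### 2.3 Strategies and Utilities

Let $c=(1+f)/\zeta$ for an informed trader and $c=(1+f)/\zeta_U$ for an uninformed one. We index traders by $z=c^{-1/2}-1$. Without JIT liquidity, a seller's utility is
$$u_z(q)=\frac q{1+q}-cq=\ell(z)-\frac{(q-z)^2}{(1+z)^2(1+q)},\qquad \ell(z)=\frac{z^2}{(1+z)^2}.\tag{1}$$
He therefore orders $z$ and earns $\ell(z)$. Deposits only improve execution, so he can secure $\ell(z)$ under any policy. For a sale, the CJZ payoffs are:

| | Uninformed order | Informed order |
|---|---|---|
| Trader | $\frac{q}{1+\kappa q}-cq$ | $\frac{q}{1+\kappa q}-cq$ |
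| JIT LP | $(1-\kappa)q\left(1+f-\frac1{1+\kappa q}\right)$ | $(1-\kappa)q\left(c-\frac1{1+\kappa q}\right)$ |
| Passive LPs | $fV(\kappa q)$ | $-u_z(\kappa q)$ |

For a purchase, the uninformed trader's entry is multiplied by $\zeta_U$ and the informed column by $\zeta$. These factors affect none of our arguments.

An *equilibrium* is a Bayesian Nash equilibrium, possibly mixed, of the game between the trader and the JIT LP. Let $\mathcal U$ be the passive LPs' expected payoff, and let $\mathcal R$ be their expected revenue from an uninformed order. Let $\mathcal U_0$ and $\mathcal R_0$ be the values when $\pi=0$. As in CJZ, a *JIT-induced freeze* occurs if $\mathcal U<0\le\mathcal U_0$.

**Assumption 1.** *On $(0,\infty)$, the map $Q\mapsto K(Q,\cdot)$ is right-continuous with left limits in total variation. At a jump, the trader may also order "just below $Q$", which has input $Q$ and message law $K(Q-,\cdot)$.*

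The second sentence keeps optimal orders from being lost at jumps. The assumption covers size brackets, thresholds, and additive noise with a density. It excludes exact disclosure, which is the case CJZ analyze.

## 3 The Effects of Size Disclosure on Passive Liquidity

**Definition.** A policy is

- *monotone* if $K(Q,B)$ is nondecreasing in $Q$ for every measurable $B$;
- a *floor lottery* if the relay draws a floor $\tau\in[0,\infty]$ and a message $s$ jointly, independently of the order, and sends $s$ if and only if $Q\ge\tau$;
- *sealed* if it forwards every order with the same message.

**Proposition 3.1.** *Let the policy be monotone. Allow any number of JIT LPs, with any information about the trader's type, to respond to messages with arbitrary deposits in arbitrary price ranges. If the trader's order is optimal, then passive LPs' expected payoff from him is at least what it is without JIT liquidity. In particular, $\mathcal R\ge\mathcal R_0$ and $\mathcal U\ge\mathcal U_0$ in every equilibrium.*

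Passive revenue depends only on how far the price moves. Under a monotone policy, enlarging an order never forfeits a deposit. The trader therefore continues at least until the expected marginal price reaches his valuation, and the extra volume offsets the dilution. Randomness in the deposit helps further, because passive volume is convex in the final price.

Our main result is that no other policy is safe.

**Theorem 3.2.** *Fix any $f>0$, and let $K$ satisfy Assumption 1. The following are equivalent:*

1. *$K$ is monotone.*
2. *$K$ is a floor lottery.*
3. *No equilibrium of any market with fee $f$ has a JIT-induced freeze.*

*If these conditions fail, there is a market with fee $f$ in which equilibria exist and all of them have a JIT-induced freeze.*

Suppose that some messages become less likely as the order grows. If informed traders tend to trade slightly more than uninformed ones, these messages are good news, and the JIT LP deposits on them. Uninformed traders then shrink their orders to attract the deposit, at a first-order cost to passive LPs. Informed traders also adjust. However, their original orders maximized the passive LPs' loss, so the resulting relief is of lower order.

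This construction uses a JIT LP with a small endowment who cannot detect informed orders. Hiding the trader's identity is therefore no substitute for hiding the size. For policies that forward every order, the paradox also returns with the JIT LP of CJZ.

**Theorem 3.3.** *Let $K$ satisfy Assumption 1, with $K(Q,S)=1$ for all $Q>0$, and suppose that $K(Q,\cdot)$ is not constant in $Q$. For every sufficiently small $f$, there is a market with fee $f$ in which the JIT LP has unlimited capital and detects informed orders, equilibria exist, and all of them have a JIT-induced freeze.*

Here the JIT LP deposits more when it expects a small order, since it then has less price impact to protect. When uninformed order sizes are roughly exponential, this response lowers average passive volume for any hint that moves the deposit.

Both converses use markets in which passive LPs break even without JIT liquidity, and the second uses a small $\pi$. They determine which policies are safe, but do not say that the loss from an unsafe policy is large.

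## 4 Size Floors for Just-in-Time Liquidity

We now turn to the *baseline market* of CJZ. The shocks $\zeta$ and $\zeta_U$ are fixed, $\pi\in(0,1]$, and the JIT LP has unlimited capital and detects informed orders. Like CJZ, we consider pure strategies. In this section, $z$ and $c$ refer to the uninformed trader, and policies need not satisfy Assumption 1.

A JIT LP who anticipates the uninformed order $q$ leaves passive LPs the input
$$X(q)=\left(\sqrt{\frac{1+q}{1+f}}-1\right)^+\le \frac q2.\tag{2}$$
If the order is always forwarded, the trader then earns
$$H(q)=(1-\pi)\frac q{1+q}+\pi\frac q{1+X(q)}-cq.$$
In the subgame-perfect equilibrium of the public mempool, he maximizes $H$. For $\pi=1$, CJZ show that this gives $\mathcal R<\mathcal R_0$ when $\zeta_U<(\sqrt f+\sqrt{1+f})^2$.

**Proposition 4.1.** *Under the sealed policy, the baseline market has a unique pure-strategy equilibrium. The uninformed order solves*
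$$\frac{1-\pi}{(1+q)^2}+\pi\min\left\{1,\frac{1+f}{1+q}\right\}=c.\tag{3}$$
*If $\pi=1$, then $q=\zeta_U-1$ and $\mathcal R=\mathcal R_0$. If $\pi<1$, then $\mathcal R>\mathcal R_0$.*

**Preventing Liquidity Freezes.** Sealing leaves the trader a surplus above $\ell(z)$, which a floor can convert into volume. Let $\bar q$ be the unique solution of $H(\bar q)=\ell(z)$ with $\bar q>z$.

**Theorem 4.2.** *Consider the baseline market with any $f>0$ and $\zeta_U>1+f$.*

1. *The policy that sends a single message if and only if $q\ge\bar q$ has a pure-strategy equilibrium in which the uninformed trader orders $\bar q$, the loss to informed trading is the same as without JIT liquidity, and*
$$\mathcal R>\left(1+\sqrt{\pi/2}\right)\mathcal R_0.$$
2. *For each $\pi$, the constant is the best possible. Given any larger constant, there are $f$ and $\zeta_U$ for which no pure-strategy equilibrium of any policy attains it.*
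3. *The revenue in any pure-strategy equilibrium of any policy is matched or exceeded in a pure-strategy equilibrium of a floor lottery.*

Passive LPs participate when the odds of an informed arrival are at most $\mathcal R$ divided by the loss per informed order. The floor thus multiplies the odds that the pool can withstand by more than $1+\sqrt{\pi/2}$. It can keep open a pool that would freeze if JIT liquidity were banned. If the designer misjudges $\zeta_U$, Proposition 3.1 still applies.

At $\bar q$, the trader is indifferent between meeting the floor and ordering $z$. A slightly lower floor makes his preference strict and preserves the inequality. The floor game also has an equilibrium in which nobody uses JIT liquidity and $\mathcal R=\mathcal R_0$. Disclosing sizes above the slightly lower floor makes the favorable outcome the unique subgame-perfect one, but that policy is no longer monotone.

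**Maximizing Welfare.** Under the two-tiered fee of CJZ, the JIT LP keeps a fraction $\lambda\in[0,1]$ of its fees. Welfare is the sum of all payoffs. It equals $(1-\zeta_U^{-1})(1+f)q$ for an uninformed sale, $\zeta_U-1$ times the expected output for an uninformed purchase, and zero for an informed order.

**Theorem 4.3.** *Suppose that passive LPs participate in the equilibrium of Theorem 4.2(1), as they do whenever $\mathcal U_0\ge0$. Then this equilibrium maximizes welfare among the pure-strategy equilibria of all policies and all $\lambda\in[0,1]$. For every $\lambda$, its welfare is strictly higher than in the subgame-perfect equilibrium of the public mempool.*

A fee transfer reduces the JIT deposit and hence trade, whereas a floor raises passive revenue by increasing trade. The cost falls on the trader, whose surplus returns to its level without JIT liquidity.

**Practical Implementation.** The model places three requirements on an implementation.

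- **Gated access.** The pool accepts short-lived positions only through the relay.
- **Irrevocable deposits.** A JIT LP cannot cancel its bundle after learning the size, since that would amount to disclosure.
- **No verifiable side channel.** Traders may wish to prove their order size to a JIT LP and must be unable to do so. Nonbinding announcements are harmless, because Proposition 3.1 applies after any announcement.

## 5 Conclusion

With a constant product pool and risk-neutral traders who submit one order, the JIT liquidity paradox comes from letting deposits respond to order size. Among policies satisfying Assumption 1, floor lotteries are exactly those that rule it out. When shock sizes are known, a well-chosen floor also supports higher passive revenue and welfare.

The guarantee relies on the trader's constant marginal valuation, since an order of fixed size is diluted by any deposit. Other curves, order splitting, slippage limits, and the optimal lottery under privately known shocks remain open.

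## References

Bagwell, K. 1995. Commitment and Observability in Games. *Games and Economic Behavior* 8:271–80.

Bizzotto, J., T. Hinnosaar, and A. Vigier. 2022. The Limits of Limited Commitment. CEPR Discussion Paper 17307.

Capponi, A., R. Jia, and B. Z. Q. Zhu. 2023. The Paradox of Just-in-Time Liquidity in Decentralized Exchanges: More Providers Can Lead to Less Liquidity. arXiv:2311.18164.

Glicksberg, I. L. 1952. A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points. *Proceedings of the American Mathematical Society* 3:170–74.

Heimbach, L., O. Solmaz, B. Öz, and C. Ferreira Torres. 2026. No Place to Hide: An Analysis on Protected Order Flow Sandwich Attacks. arXiv:2609.28115.

Lin, T., J. Li, and R. Lai. 2026. How Much Must a Private Mempool Hide? Exact Leakage Thresholds for Sandwich Attacks. arXiv:2609.31379.

Llacer Trotti, B., W. Tang, R. El-Azouzi, G. Fanti, and D. S. Menasché. 2025. Strategic Analysis of Just-In-Time Liquidity Provision in Concentrated Liquidity Market Makers. arXiv:2509.16157.

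Maggi, G. 1999. The Value of Commitment with Imperfect Observability and Private Information. *RAND Journal of Economics* 30:555–74.

Myerson, R. B. 1981. Optimal Auction Design. *Mathematics of Operations Research* 6:58–73.

Passerat-Palmbach, J., and S. Wadhwa. 2025. Differentially Private Aggregate Hints in MEV-Share. arXiv:2508.14284.

Rondelet, A., and Q. Kilbourn. 2023. Mempool Privacy: An Economic Perspective. arXiv:2307.10878.

Sadeghi, A., D. Liu, C. Moallemi, X. Wan, and B. Zhu. 2026. Not All LPs Are Equal: The Active-Passive Gap in Automated Market Maker Liquidity Provision. arXiv:2609.37963.

Seppi, D. J. 1997. Liquidity Provision with Limit Orders and a Strategic Specialist. *Review of Financial Studies* 10:103–50.

Tirole, J. 1988. *The Theory of Industrial Organization*. MIT Press.

## A Proofs

An *action* of the trader is a pair $(q,k)$, where $k$ is $K(qD,\cdot)$ or $K(qD-,\cdot)$. We write $\|\cdot\|$ for the total variation norm. For integrable $\psi$, define the signed measure
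$$K[\psi]=\int_0^\infty K(Q,\cdot)\,\psi(Q)\,dQ .$$
It satisfies $\|K[\psi]\|\le\|\psi\|_1$.

### A.1 Proof of Proposition 3.1

Fix the trader's type. Given any JIT positions, let $x(t)$ be the part of the first $t$ units of input that passive LPs absorb. It is continuous and satisfies $0\le x(t)\le t$. All active positions trade at the same marginal price, which is $(1+x(t))^{-2}$. The output is therefore
$$G(q)=\int_0^q(1+x(t))^{-2}\,dt\ \ge\ \frac q{1+q}.$$
Let $G_s$ be the random output function after message $s$. The trader's utility is
$$u_z(q)+\int \mathbb E\left[G_s(q)-\frac q{1+q}\right]k(ds).$$

Let $(q,k)$ be optimal, and consider the order $q+t$ with $t>0$. Its message measure dominates $k$, and the integrand is nonnegative. Hence
$$0\ \ge\ \mathbb E[G(q+t)-G(q)]-ct,$$
where the expectation is over the deposits induced by $k$, including the event of no deposit. Divide by $t$ and let $t\downarrow0$. Bounded convergence gives $\mathbb E[y]\le c$ for the final price $y=(1+x(q))^{-2}$.

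Now $V(x(q))=y^{-1/2}-y^{1/2}$ is decreasing and strictly convex in $y$. By Jensen's inequality,
$$\mathbb E\,V(x(q))\ge c^{-1/2}-c^{1/2}=V(z).$$
This proves the claim for an uninformed trader. For an informed trader, (1) gives $-u_z(x)\ge-\ell(z)$ for every $x$. ∎

### A.2 Existence of Equilibria

**Lemma A.1.** *Let Assumption 1 hold, and suppose that $\kappa_0>0$ or $\pi<\min c$. Then a compact interval $J\subset(0,\infty)$ contains all types $z$ and all optimal orders, whatever the JIT LP does, and an equilibrium exists.*

*Proof.* Ordering $z$ yields at least $\ell(z)$. Expected output is at most $\min\{q,\,1/\kappa_0,\,1+\pi q\}$. So all orders outside some compact $J$ are strictly worse than $z$. The same $J$ works for all markets with the given types in which $\kappa_0\ge\frac12$ or $\pi\le\frac12\min c$.

Let $A$ be the set of actions with $q\in J$. It is compact in the metric $|q-q'|+\|k-k'\|$. Indeed, every sequence has a subsequence that is constant or strictly monotone in $q$, and in the latter case $k$ converges to a one-sided limit. A countable dense subset of $A$ then gives a finite measure $\mu$ that dominates every $k$ occurring in $A$.

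For each of the finitely many trader classes it can distinguish, the JIT LP chooses a transition probability from $S$ to $[\kappa_0,1]$. These form a convex, weak\* compact subset of the dual of $L^1(\mu;C[\kappa_0,1])$. The trader chooses a joint law of type and action with the given type marginal. These laws form a convex, weakly compact set.

Each payoff is affine in each strategy. It is also jointly continuous: its integrand is a norm-continuous map from the compact set of types and actions into $L^1(\mu;C[\kappa_0,1])$, and bounded weak\* convergence is uniform on norm-compact sets. By Glicksberg (1952), a game with compact convex strategy sets in locally convex Hausdorff spaces, and continuous payoffs affine in each player's own strategy, has a Nash equilibrium. ∎

### A.3 The First-Order Effect of JIT Liquidity

The next lemma avoids differentiating $K$, so it allows traders to bunch at jumps.

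Fix $D$ and $J$. Suppose that an action $(q,k)$ gives the trader $u_z(q)+\varepsilon\gamma(q,k)$ and gives passive LPs the expected volume $V(q)+\varepsilon\rho(q,k)$, where
$$\gamma(q,k)=\int\gamma_s(q)\,k(ds),\qquad \rho(q,k)=\int\rho_s(q)\,k(ds).$$
The functions $\gamma_s$ and $\rho_s$ may depend on $\varepsilon$ and on the JIT LP's strategy. We require them to be bounded by $L$ and $L$-Lipschitz on $J$, for a fixed $L$. Write $\gamma(z)$ and $\rho(z)$ for the values at the action $(z,K(zD,\cdot))$.

**Lemma A.2.** *Let Assumption 1 hold. The following statements hold as $\varepsilon\to0$, uniformly over JIT strategies.*

*(a) There are uniformly bounded functions $\omega_\varepsilon$ with $\int_J\omega_\varepsilon\,dz\to0$ such that every optimal action of type $z$ satisfies*
$$|q-z|+\|k-K(zD,\cdot)\|\le\omega_\varepsilon(z),\qquad (q-z)^2=O(\varepsilon\,\omega_\varepsilon(z)).$$

*(b) Suppose that types have a $C^1$ density $m$ supported in $J$ and act optimally. Then expected passive volume differs from $\int mV\,dz$ by*
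$$\varepsilon\int\left[m\rho-\left(\tfrac12(1+z)^3V'm\right)'\gamma\right]dz+o(\varepsilon).\tag{4}$$

*Proof.* (a) Comparing an optimal action with the order $z$ and using (1),
$$\frac{(q-z)^2}{(1+z)^2(1+q)}\le\varepsilon\,[\gamma(q,k)-\gamma(z)].\tag{5}$$
The right side is at most $2L\varepsilon$, so $|q-z|<C\sqrt\varepsilon$ for a constant $C$.

Let $\omega_\varepsilon(z)$ be the supremum of $|q-z|+\|k-K(zD,\cdot)\|$ over actions with $|q-z|<C\sqrt\varepsilon$. It tends to zero unless $zD$ is one of the countably many jumps of $K$. Hence its integral tends to zero. The right side of (5) is at most $\varepsilon L\omega_\varepsilon(z)$, which proves (a).

(b) Let $\Delta(z)$ be the trader's maximal utility minus $\ell(z)$. By (a),
$$\Delta=\varepsilon\gamma+O(\varepsilon\omega_\varepsilon).$$
Each action's utility is affine in $c$ with slope $-q$. The maximal utility is therefore convex and Lipschitz in $c$. At almost every $c$, its derivative is $-q$ for every optimal $q$. Likewise, $d\ell/dc=-z$. Since $dc/dz=-2(1+z)^{-3}$,
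$$q-z=\tfrac12(1+z)^3\Delta'(z)\quad\text{for almost every }z.$$
By Taylor's theorem and (a),
$$V(q)+\varepsilon\rho(q,k)-V(z)=V'(z)(q-z)+\varepsilon\rho(z)+O(\varepsilon\omega_\varepsilon).$$
Multiply by $m$, substitute for $q-z$, and integrate by parts. The estimate for $\Delta$ then gives (4). ∎

### A.4 Proof of Theorem 3.2

A floor lottery is monotone, and statement 1 implies statement 3 by Proposition 3.1.

To see that statement 1 implies statement 2, let $K_\infty$ be the increasing limit of $K(Q,\cdot)$. For rational $Q>0$, choose densities $F(Q,s)\in[0,1]$ of $K(Q,\cdot)$ with respect to $K_\infty$ that are nondecreasing in $Q$. By right-continuity, $\inf_{Q'>Q}F(Q',s)$ is a density of $K(Q,\cdot)$ for every $Q>0$. Draw $s$ from $K_\infty$ and then $\tau$ from this distribution function. With the remaining probability, set $\tau=\infty$.

It remains to construct a freeze when $K$ is not monotone.

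**Step 1: A test function.** There are $B$ and $Q_1<Q_2$ with $K(Q_1,B)>K(Q_2,B)$. Let $\Phi\ge0$ be a smooth function that rises from 0 to 1 just to the right of $Q_1$ and returns to 0 just to the right of $Q_2$. By right-continuity, we can arrange that
$$\delta:=K[\Phi'](B)>0.$$
Choose $t>0$ so small that $\psi(Q)=[\Phi(Q)-\Phi(Q-t)]/t$ satisfies $\|\psi-\Phi'\|_1\le\delta/4$. Note that $\int\psi=0$.

**Step 2: The market.** All traders sell, $\pi=1$, $\kappa_0=1-\varepsilon$, and the JIT LP cannot detect informed orders. Define
$$j(z)=z\left(f+\frac z{1+z}\right),\qquad w(z)=\tfrac12z^2(1+z)V'(z).$$
Up to a common normalizing constant, uninformed and informed types have densities
$$m_U(z)=\frac{\Phi(zD)}{w(z)},\qquad m_I(z)=\frac{j(z)m_U(z)-\sigma\psi(zD)}{\ell(z)}.$$
Since $\int\psi=0$ and $fV-j=z(f-z)/(1+z)$,
$$\mathcal U_0=\int(fVm_U-\ell m_I)\,dz=\int\frac{z(f-z)}{(1+z)w(z)}\,\Phi(zD)\,dz.$$
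This is continuous in $D$, positive for large $D$, and negative for small $D$. Fix $D$ so that $\mathcal U_0=0$. Then fix $\sigma>0$ with $\sigma/t\le j/w$ on the support of $m_U$, which ensures $m_I\ge0$. Equilibria exist by Lemma A.1.

**Step 3: The JIT LP's response.** Describe a JIT strategy by $a(s)=\mathbb E[1-\kappa\mid s]/\varepsilon\in[0,1]$, and let $\bar a(z)=\int a(s)K(zD,ds)$. Lemma A.2 applies with
$$\gamma_s(q)=\frac1\varepsilon\,\mathbb E\left[\frac{(1-\kappa)q^2}{(1+q)(1+\kappa q)}\,\Big|\,s\right],\qquad \rho_s(q)=\frac1\varepsilon\,\mathbb E[V(\kappa q)-V(q)\mid s].$$
Thus $\gamma=\bar a\ell+O(\varepsilon)$ and $\rho=-\bar azV'+O(\varepsilon)$.

Fix an equilibrium. By Lemma A.2(a), any JIT strategy earns the following against the equilibrium orders:
$$\varepsilon\int\bar a\,(jm_U-\ell m_I)\,dz+o(\varepsilon)=\frac{\varepsilon\sigma}D\int a\,dK[\psi]+o(\varepsilon).$$
The equilibrium strategy does at least as well as $a=\mathbf 1_B$. It therefore satisfies $\int a\,dK[\psi]\ge3\delta/4-o(1)$, and so
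$$\int a\,dK[\Phi']\ge\delta/2-o(1).\tag{6}$$

**Step 4: The passive LPs' payoff.** We have $\frac12(1+z)^3\ell'=z$ and $\frac12(1+z)^3V'\ell=w$. By (4), uninformed volume therefore changes by
$$-\varepsilon\int\bar a\,(wm_U)'\,dz+o(\varepsilon)=-\varepsilon\int a\,dK[\Phi']+o(\varepsilon).$$
By (1), the payoff from an informed trader exceeds $-\ell(z)$ by $O((\kappa q-z)^2)=O(\varepsilon\omega_\varepsilon+\varepsilon^2)$. This integrates to $o(\varepsilon)$. Combining these estimates with (6),
$$\mathcal U\le-\varepsilon f\delta/2+o(\varepsilon),$$
uniformly over equilibria. For small $\varepsilon$, every equilibrium has $\mathcal U<0=\mathcal U_0$. ∎

The exact tie is inessential. Multiplying $m_I$ by $1-\varepsilon^2$ makes $\mathcal U_0>0$ and leaves the estimates intact.

### A.5 Proof of Theorem 3.3

**Step 1: A size distribution.** Let $P\ge0$ be $C^1$, with $P$, $P/Q$, and $P'$ integrable. For $b>0$, define
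$$M=K[P],\qquad h=\frac{dK[P/Q]}{dM},\qquad \kappa_P=\tfrac12(1-bh)^+,\qquad I(P)=\int\kappa_P\,dK[P'].$$
Both $K[P/Q]$ and $K[|P'|]$ are absolutely continuous with respect to $M$, the latter because $P'=0$ wherever $P=0$. We claim that $I(P)<0$ for some $b$ and some smooth $P$ with compact support in $(0,\infty)$.

First take $P(Q)=Q^2e^{-\beta Q}$. Then $K[P']=(2h-\beta)M$. This measure has total mass $\int P'=0$, because $K(Q,S)=1$.

Suppose it were the zero measure for every $\beta>0$. For each $B$, the function $F(\beta)=\int K(Q,B)Qe^{-\beta Q}\,dQ$ would satisfy $2F+\beta F'=0$, so it would be a multiple of $\beta^{-2}$. By uniqueness of Laplace transforms and right-continuity, $K(\cdot,B)$ would be constant, contrary to assumption.

So fix $\beta$ with $K[P']\ne0$, and let $b=1/\beta$. Then
$$I(P)=\int\left(\kappa_P-\tfrac14\right)(2h-\beta)\,dM<0,$$
because the integrand is negative wherever $h\ne\beta/2$.

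Now multiply $P$ by smooth cutoffs to obtain compactly supported $P_n$ such that $P_n\to P$, $P_n/Q\to P/Q$, and $P_n'\to P'$ in $L^1$. The three associated measures converge in total variation. Hence $\kappa_{P_n}\to\kappa_P$ in $M$-measure, and $I(P_n)\to I(P)$. This proves the claim. From now on, $P$ denotes one such $P_n$ with $I(P_n)<0$, and $M$, $h$, $\kappa_P$ refer to it.

**Step 2: The market.** Let $D=b/f$, so that a small fee corresponds to a large depth. All traders sell. Uninformed types have density proportional to $m(z)=P(zD)/z^2$. Add one informed type, with the probability that makes $\mathcal U_0=0$. For small $\pi$, equilibria exist by Lemma A.1.

On an informed order, the three payoffs sum to zero. In equilibrium, the trader earns at least $\ell(z)$. The JIT LP, who detects him, earns at least zero. Passive LPs therefore lose at least as much as without JIT liquidity. It suffices to show that uninformed volume falls.

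**Step 3: The JIT LP's response.** Apply Lemma A.2 with $\varepsilon=\pi$ and with $\gamma_s,\rho_s$ as in Section A.4, omitting the factor $1/\varepsilon$. Below, constants in $O(1/D)$ depend only on $P$ and $b$, while $o(\cdot)$ refers to $\pi\to0$ with $D$ fixed.

On the support of $m$, $z$ is of order $1/D$, and $f/z=b/Q$ with $Q=zD$. By Lemma A.2(a), the JIT LP's payoff from the equilibrium uninformed orders, conditional on arrival, is
$$\iint P(zD)\,\mathbb E\left[(1-\kappa)\left(\frac fz+\frac\kappa{1+\kappa z}\right)\Big|\,s\right]K(zD,ds)\,dz+o(1).$$
Multiplied by $D$, this equals
$$\int\mathbb E[(1-\kappa)(bh+\kappa)\mid s]\,dM+O(1/D)+o(1).$$
The quadratic $(1-\kappa)(bh+\kappa)$ is maximized on $[0,1]$ at $\kappa_P$. It falls short of that maximum by at least $(\kappa-\kappa_P)^2$. Every equilibrium therefore satisfies
$$\int\mathbb E[(\kappa-\kappa_P)^2\mid s]\,dM\le O(1/D)+o(1).\tag{7}$$

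**Step 4: Passive volume.** Let $a(s)=\mathbb E[1-\kappa\mid s]$ and $\bar a(z)=\int a(s)K(zD,ds)$. Then
$$\gamma=z^2\bar a\,(1+O(z)),\qquad \rho=-2z\bar a\,(1+O(z)).$$
The factor $\frac12(1+z)^3V'$ is $1+O(z)$ and has a bounded derivative. The integral in (4) is therefore
$$-\int(z^2m)'\,\bar a\,dz+O(1/D)=\int\mathbb E[\kappa\mid s]\,dK[P']+O(1/D),$$
where we used that $K[P']$ has total mass zero.

Take $D$ large and then $\pi$ small. By (7), absolute continuity, and the boundedness of $\kappa$, the last expression is below $I(P)/2<0$. By (4), uninformed volume falls in every equilibrium. Hence $\mathcal U<0=\mathcal U_0$. ∎

### A.6 Proof of Proposition 4.1

The JIT LP's payoff from an uninformed order $q>0$ can be written as
$$(1+f)(1-\kappa)q+1-\frac{1+q}{1+\kappa q}.$$
It is strictly concave in $\kappa$, and maximizing it gives $\kappa q=X(q)$. This is the best response found by CJZ. The bound in (2) follows from $\sqrt{1+q}\le1+q/2$.

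Under the sealed policy, the trader takes $\kappa$ as given. His utility is concave, with first-order condition
$$(1-\pi)(1+q)^{-2}+\pi(1+\kappa q)^{-2}=c.$$
Substituting $\kappa q=X(q)$ gives (3). The left side of (3) falls continuously from 1 to 0, strictly so wherever it is below 1. The solution is therefore unique. The expected final price is $c$, so Jensen's inequality in Section A.1 is an equality for $\pi=1$ and strict for $\pi<1$.

For an informed trader of type $z_I$, any $\kappa<1$ would give him more than $\ell(z_I)$. Passive LPs lose at most $\ell(z_I)$, so the JIT LP would lose money. Hence $\kappa=1$ and $q=z_I$, and these are mutual best responses. ∎

### A.7 Proof of Theorem 4.2

The function
$$\frac q{1+X(q)}=\min\left\{q,\;q\sqrt{\frac{1+f}{1+q}}\right\}$$
is increasing and concave, so $H$ is concave. Also $H(z)>\ell(z)$, and $H(q)\to-\infty$ as $q\to\infty$. Thus $\bar q$ is well defined, and
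$$H(q)\ge\ell(z)\implies q\le\bar q.\tag{8}$$

**Part 1: Equilibrium.** Let the JIT LP choose $\bar\kappa=X(\bar q)/\bar q$ on uninformed orders and make no deposit on informed ones. The informed trader then orders as he would without JIT liquidity. An uninformed order $q\ge\bar q$ earns
$$\tilde H(q)=(1-\pi)\frac q{1+q}+\pi\frac q{1+\bar\kappa q}-cq.$$
This function is concave, and $\tilde H(z)>\ell(z)=\tilde H(\bar q)$. Hence $\tilde H'(\bar q)<0$. Orders below the floor earn at most $\ell(z)$. So $\bar q$ is optimal, and the JIT LP's strategy is a best response to both traders.

For a slightly lower floor, the derivative remains negative by continuity, and meeting the floor earns strictly more than $\ell(z)$.

**Part 1: Revenue.** Let $\hat\kappa=1-\pi/2$. By (2) and Jensen's inequality,
$$H(q)\ge\frac q{1+\hat\kappa q}-cq=\frac{u_z(\hat\kappa q)}{\hat\kappa}.$$
Let $\hat x>z$ solve $u_z(\hat x)=\hat\kappa\ell(z)$. By (8), $\bar q\ge\hat x/\hat\kappa$.

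Let $x$ be the random passive input in equilibrium. Since $H(\bar q)=\ell(z)$,
$$\bar p:=\mathbb E\frac1{1+x}=c+\frac{\ell(z)}{\bar q}\le c+\frac{u_z(\hat x)}{\hat x}=\frac1{1+\hat x}.$$
Jensen's inequality now gives $\mathbb E\,V(x)\ge1/\bar p-\bar p\ge V(\hat x)$.

Put $r=\sqrt{1+\hat x}>1$. By (1), $\hat x-z=\sqrt{\pi/2}\,zr$. Therefore
$$V(\hat x)-V(z)=\sqrt{\frac\pi2}\;z\left(r+\frac1{r(1+z)}\right)>\sqrt{\frac\pi2}\;z\left(1+\frac1{1+z}\right)=\sqrt{\frac\pi2}\;V(z).$$
Since $\mathcal R_0=fV(z)$, the bound follows.

**Part 2.** Consider a pure-strategy equilibrium of any policy, and either direction of trade. Let $q$ be the uninformed order, and let $a\le\pi$ be the probability that it reaches the JIT LP. On the equilibrium path, the JIT LP responds with $X(q)$. Hence
$$(1-a)\frac q{1+q}+a\frac q{1+X(q)}-cq\ge\ell(z).\tag{9}$$

Take $f=z^2$ and let $z\to0$. Inequality (9) implies $\sqrt{(1+f)/(1+q)}\ge c$. So $q=O(z)$ and $X(q)=q/2+O(z^2)$. Define $\xi=\mathbb E[x]/z$, so that
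$$\xi z=(1-a/2)q+O(z^2).$$
Expanding (9) gives $qz(2-\xi)\ge z^2-O(z^3)$. It follows that $\xi(2-\xi)\ge1-a/2-O(z)$, and hence
$$(\xi-1)^2\le\pi/2+O(z).$$
Thus $\mathcal R/\mathcal R_0\le1+\sqrt{\pi/2}+O(\sqrt z)$, uniformly over policies.

**Part 3.** Let $(q,a)$ describe the direction with the higher revenue. If that revenue is at most $\mathcal R_0$, use Part 1. Otherwise $q>z$, so $u_z(q)<\ell(z)$.

Lower $a$ to the value $a'>0$ at which (9) is an equality. This weakly raises the volume $(1-a)V(q)+aV(X(q))$. Now $q$ is the floor $\bar q$ for the arrival probability $a'$. By Part 1, the outcome is an equilibrium of the lottery that uses this floor with probability $a'/\pi$ and sets $\tau=\infty$ otherwise. ∎

### A.8 Proof of Theorem 4.3

Under the two-tiered fee, $f$ is replaced by $\lambda f$ in the JIT LP's payoff, and hence in (2). The resulting passive input satisfies $X(q)\le X_\lambda(q)\le q/2$.

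In any pure-strategy equilibrium with uninformed order $q$, the trader therefore earns at most $H(q)$ and at least $\ell(z)$. By (8), $q\le\bar q$. His expected output is at most $H(q)+cq$, which is strictly increasing in $q$. The floor equilibrium thus maximizes both the order and the expected output, and so it maximizes welfare.

In the public mempool, ordering $z$ attracts a deposit and earns strictly more than $\ell(z)$. The subgame-perfect order therefore has $H(q)>\ell(z)$, so $q<\bar q$ and welfare is strictly lower. ∎
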